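# Tight Bounds on the Excess Risk for Linear Models Trained on Marginal-Preserving, Differentially-Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private synthetic data is usually built to match low-order marginals and is then used to train models. We determine how much empirical risk a linear model can lose in this process. If all normalized marginals of order at most $d$ are preserved to $\ell_1$ error $\eta$, the worst-case excess risk for Lipschitz losses is
$$\Theta\Big(\frac1d+\frac1{\sqrt{d\ln(e/\eta)}}+\eta\Big).$$
The upper bound holds for any number $m$ of features, and the lower bound holds for the hinge loss once $m\ge 1000d$. The previous upper bound, due to Zhou et al. (2024), was $O(1/\sqrt d+(3m)^{d-1}\eta)$. We also give a differentially private mechanism that, from $n$ records, preserves the risk of every bounded linear model under every Lipschitz loss to within $\tilde O(m^{1/4}/\sqrt{n\epsilon})$. This uniform error is optimal up to logarithmic factors.

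## 1 Introduction

A machine learning model can leak information about the people in its training set. One remedy is to release a differentially private (DP) synthetic dataset and train on that. Privacy is then paid for once, however many models are trained. For this to be useful, a model fitted to the synthetic data must also perform well on the real data.

**Marginal-preserving synthetic data.** Generators such as AIM (McKenna et al., 2022) aim to reproduce the joint distributions of small sets of attributes, called marginals. A linear model reads all $m$ features, so its risk is not determined by these marginals. Zhou et al. (2024) showed that it is approximately determined. Take an $O(1)$-Lipschitz loss, and scale data and models to the unit ball. If the count marginals of order at most $d$ agree to $\ell_1$ error $\nu=\eta n$, they bound the excess empirical risk by
$$O\big(1/\sqrt{d-1}+(3m)^{d-1}\eta\big).\tag{1}$$

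**What was left open.** Bound (1) is informative only if $\eta$ is below roughly $(3m)^{-(d-1)}$. With 14 features and $d=4$, this is about $10^{-5}$. The same factor limits the resulting DP guarantee to a rate no faster than $1/\sqrt{\ln n}$. In the regime where Zhou et al. prove a lower bound, their two bounds are $\Omega(1/\ln^3 n)$ and $O(\sqrt{\ln\ln n/\ln n})$. We remove the exponential factor, close the gap, and obtain a polynomial rate under DP.

### 1.1 Our Contributions

Define the *effective order* $d_*=\min\{d,\sqrt{d\ln(e/\eta)}\}$.

- In Section 3.1, we improve (1) to $O(1/d_*+\eta)$ (Theorem 3.1). This bound depends on neither the number of features nor their domain sizes. For logistic regression we obtain $O(e^{-d/4}+\eta)$ (Theorem 3.2), where the earlier bound was $O(1/(d-1)+(2m)^{d-1}\eta)$.

- In Section 3.2, we give an $(\epsilon,\delta)$-DP mechanism with excess risk $\tilde O(m^{1/4}/\sqrt{n\epsilon})$, simultaneously for all Lipschitz losses (Corollary 3.6). Like the mechanism of Zhou et al., it is not computationally efficient.

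- In Section 4, we show that Theorem 3.1 is tight up to a constant for every $d$ and $\eta$, provided $m\ge1000d$ (Theorem 4.1). In the regime of the earlier lower bound, the answer is $\Theta(\ln\ln n/\ln n)$ (Corollary 4.2). We also show that no DP mechanism improves on the uniform error of ours by more than logarithmic factors when $\sqrt m\le n\epsilon\le 2^{m/4}$ (Theorem 4.3).

### 1.2 Related Work

The closest work is that of Zhou et al. (2024). Their upper bound uses Bernstein polynomials, and their lower bound uses a statistical query bound of Dagan and Feldman (2020).

In one dimension, matching $d$ moments gives Wasserstein error $\Theta(1/d)$ in the worst case (Kong and Valiant, 2017; see Musco et al., 2025, for noisy moments). The case $\eta=0$ of Theorem 3.1 follows from Jackson's theorem in the same way. The transition between $1/d$ and $1/\sqrt{d\ln N}$ is known for learning a distribution of coin biases from $N$ coins, each tossed $d$ times (Tian et al., 2017; Vinayak et al., 2019). Han and Shiragur (2021) sharpened the coefficient bounds behind it. These results concern mixtures of i.i.d. bits and a single mixing parameter. Our upper bound covers arbitrary datasets and all directions, and our lower bound concerns optimizing one fixed convex loss. Related trade-offs for symmetric distributions appear in Bogdanov et al. (2019).

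Polynomial rates for privately solving many convex problems were obtained by Ullman (2015). For our problem, running private multiplicative weights (Hardt and Rothblum, 2010) on a net of models and losses gives $\tilde O\big(m^{3/4}/\sqrt{n\epsilon}+(\sqrt m/(n\epsilon))^{1/3}\big)$. Rosenblatt et al. (2026) achieve sliced Wasserstein error $\tilde O(1/\sqrt{n\epsilon})$. That distance averages over directions, whereas we must control the direction the learner selects. Ding et al. (2026) find the minimax rate $(n\epsilon)^{-\min\{1,(m+3)/(2m)\}}$ for ReLU queries, up to logarithms and constants depending on $m$. Their exponent is better than ours for fixed $m$. Our bounds cover all Lipschitz losses and determine the dependence on $m$. Chaining was applied to private query release by Błasiok et al. (2019), for average error. We credit the remaining tools where they are used.

## 2 Notation and Background

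Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The notation $\tilde O$ hides powers of $\ln n$, $\ln m$, $\ln l$ and $\ln(1/\delta)$, with $l$ defined below. We write $a_+=\max\{a,0\}$ and $\mathrm i=\sqrt{-1}$.

### 2.1 Data and Marginals

A record is $\mathbf v=(\mathbf x,y)\in V=\Omega_1\times\dots\times\Omega_m\times\{-1,1\}$. Each $\Omega_j\subset[-1,1]$ has at most $l$ elements, where $l\ge2$. The label counts as attribute $m+1$. A dataset $D$ consists of $n$ records, and we identify it with its empirical distribution. For a function $g$ on $V$ and a dataset or distribution $D$, we write $g(D)$ for the mean of $g$ under $D$.

**Definition 2.1 (Close marginals).** $D$ and $D'$ are *$(d,\eta)$-close* if, for every set $q$ of at most $d$ attributes, the distributions of $\mathbf v[q]$ under $D$ and $D'$ are within $\ell_1$ distance $\eta$.

This is the hypothesis of Zhou et al. with $\nu=\eta n$. It is equivalent to requiring
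$$|g(D)-g(D')|\le\eta\|g\|_\infty\tag{2}$$
for every real or complex $g$ that depends on at most $d$ attributes. We assume $d\ge2$ and $\eta\in[0,1]$, and set
$$\Lambda=\min\{d,\ln(e/\eta)\}\in[1,d],\qquad d_*=\sqrt{d\Lambda},$$
with $\Lambda=d$ when $\eta=0$.

### 2.2 Learning Linear Models with a Lipschitz Loss

For a loss $\varphi$, the risk $L(\mathbf w,D)$ is the mean of $\varphi(y\langle\mathbf w,\mathbf x\rangle)$ under $D$. Models range over a compact set $W\subseteq\{\mathbf w:\|\mathbf w\|_1\le R\}$. The Euclidean ball of radius $\tau$ used by Zhou et al. is such a set, with $R=\tau\sqrt m$. Their unit-ball scaling is $R=1$. The excess risk is
$$\operatorname{exc}(\mathbf w,D)=L(\mathbf w,D)-\min_{\mathbf w'\in W}L(\mathbf w',D).$$
We write $D_r$ and $D_s$ for the real and synthetic data, and $\mathbf w_r,\mathbf w_s$ for any minimizers of their risks over $W$.

The *uniform error* between two datasets is
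$$\Delta(D,D')=\sup_{\varphi\ 1\text{-Lipschitz}}\ \sup_{\|\mathbf w\|_1\le1}|L(\mathbf w,D)-L(\mathbf w,D')|.$$
If $\varphi$ is $K$-Lipschitz, then $t\mapsto\varphi(Rt)/(KR)$ is $1$-Lipschitz. The real and synthetic risks therefore differ by at most $KR\,\Delta(D_r,D_s)$ on $W$. Applying this at $\mathbf w_s$ and at $\mathbf w_r$, and using $L(\mathbf w_s,D_s)\le L(\mathbf w_r,D_s)$, gives
$$\operatorname{exc}(\mathbf w_s,D_r)\le 2KR\,\Delta(D_r,D_s).\tag{3}$$

**Sampling features.** Let $\mathcal S$ consist of the zero function and the $2m$ functions $\mathbf v\mapsto\pm yx_j$. For $\|\mathbf w\|_1\le1$, let $\pi_{\mathbf w}$ pick $\operatorname{sign}(w_j)yx_j$ with probability $|w_j|$, and the zero function with the remaining probability. Then for every record,
$$\mathbb E_{s\sim\pi_{\mathbf w}}\,s(\mathbf v)=y\langle\mathbf w,\mathbf x\rangle.\tag{4}$$
This is the sampling step of Maurey's empirical method (Pisier, 1981).

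### 2.3 Polynomial Approximation

**Theorem 2.2 (Jackson; see DeVore and Lorentz, 1993, Ch. 7).** For each integer $B\ge0$ there are numbers $\theta_j\in[-1,1]$ with the following property. Every $4$-periodic $1$-Lipschitz function $f$, with Fourier series $\sum_jc_je^{\mathrm i\pi jt/2}$, satisfies
$$\sup_t\Big|f(t)-\sum_{|j|\le B}\theta_jc_je^{\mathrm i\pi jt/2}\Big|=O\Big(\frac1{B+1}\Big).$$

### 2.4 Differential Privacy

**Definition 2.3.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ by replacing one record.

This property is preserved by post-processing. We use two further standard facts.

**Theorem 2.4 (McSherry and Talwar, 2007).** Suppose replacing one record changes each score $u(g,D)$ by at most $\sigma$. Then sampling $g$ from a finite set with probability proportional to $\exp(\epsilon u(g,D)/(2\sigma))$ is $(\epsilon,0)$-DP.

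**Theorem 2.5 (Bun and Steinke, 2016).** An adaptive composition of $(\epsilon_i,0)$-DP mechanisms with $\sum_i\epsilon_i^2/2\le\rho$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

## 3 Upper Bound on the Excess Empirical Risk

Section 3.1 bounds the risk for any synthetic dataset with accurate marginals, however it was produced. Section 3.2 constructs a private dataset.

### 3.1 Bounding the Risk via the Effective Order of the Marginals

**Theorem 3.1.** If $D_r$ and $D_s$ are $(d,\eta)$-close, then $\Delta(D_r,D_s)=O(1/d_*+\eta)$. Hence, for every $K$-Lipschitz loss,
$$L(\mathbf w_s,D_r)-L(\mathbf w_r,D_r)=O\left(KR\Big(\frac1d+\frac1{\sqrt{d\ln(e/\eta)}}+\eta\Big)\right).$$

The loss need not be convex. If $\eta\le(3m)^{-(d-1)}$, which is the range where (1) is informative, then $d_*=d$ and the bound is $O(KR/d)$. The rate $KR/\sqrt d$ is already attained at $\eta=1/\sqrt d$.

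The factor $(3m)^{d-1}$ in (1) arises from expanding a polynomial into monomials and bounding each separately. We instead write $e^{\mathrm i\omega y\langle\mathbf w,\mathbf x\rangle}$ as the expectation of a random product that usually involves at most $d$ attributes. Inequality (2) applies to the whole product at once. The marginal error at frequency $\omega$ is then amplified by only $e^{4\omega^2/d}$, so frequencies up to a constant multiple of $d_*$ are preserved. Theorem 2.2 accounts for the higher frequencies. The formal proof is in Appendix A.1.

The logistic loss has exponentially little weight at high frequencies, which gives a stronger bound.

**Theorem 3.2.** Let $\varphi(t)=\ln(1+e^{-t})$ and $R\ge1$. If $D_r$ and $D_s$ are $(d,\eta)$-close, then
$$L(\mathbf w_s,D_r)-L(\mathbf w_r,D_r)=O\big(R\,(e^{-d_*/(2R)}+\eta)\big).$$
For $R=1$, this is $O(e^{-d/4}+\eta)$.

The proof is in Appendix A.2.

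### 3.2 DP Synthetic Data from Marginals of Many Orders

A marginal of order $d$ can have $l^d$ cells, which makes it costly to preserve privately in full. We preserve only certain statistics of each marginal, and we ask for less accuracy as the order grows.

Fix an integer $J\ge1$. Let $\mathcal F_j$ be the set of continuous functions on $[-1,1]$ that vanish at $0$ and have slope $+1$ or $-1$ on each of the $2^{j+1}$ dyadic intervals of length $2^{-j}$. For $s_1,s_2,\ldots\in\mathcal S$, write $\bar s_j=2^{-j}\sum_{i\le2^j}s_i$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and let $b_j=8\sqrt{J/2^j}$. For $0\le j\le J$, define $\mathcal G_j$ to be the set of queries
$$\mathbf v\mapsto\operatorname{clip}\left(\frac{f(\bar s_j(\mathbf v))-\tilde f(\bar s_{j-1}(\mathbf v))}{b_j}\right),\qquad f\in\mathcal F_j,\quad \tilde f\in\mathcal F_{j-1},\quad s_1,\dots,s_{2^j}\in\mathcal S,$$
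where the term with $\tilde f$ is omitted for $j=0$.

Each query in $\mathcal G_j$ can be answered from a single marginal of order at most $2^j+1$. The class is closed under negation, and
$$\ln|\mathcal G_j|\le h_j:=2^j\ln(16m+8).$$
Put $\|D-D'\|_{\mathcal G_j}=\max_{g\in\mathcal G_j}|g(D)-g(D')|$.

**Lemma 3.3.** For all $D$ and $D'$,
$$\Delta(D,D')\le8\cdot2^{-J/2}+\sum_{j=0}^Jb_j\|D-D'\|_{\mathcal G_j}.$$

The proof, in Appendix A.3, telescopes over sample sizes as in multilevel Monte Carlo (Giles, 2008). The privacy error at level $j$ will scale as $\sqrt{h_j}$, and $b_j\sqrt{h_j}$ does not depend on $j$. Thus every level contributes the same error. We estimate each level by a variant of MWEM (Hardt et al., 2012).

> **Mechanism 1: Generating synthetic data, $\mathsf{Gen}_J$**
>
> **Input:** $D_r\in V^n$, $\epsilon\in(0,1]$, $\delta\in(0,1/e]$.
>
> Set $H=(m+1)\ln l$ and $\rho_0=\epsilon^2/(9(J+1)\ln(1/\delta))$.
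>
> **Measure.** For $j=0,\dots,J$:
>
> 1. Set $T=\lceil n\sqrt{H\rho_0}/(2h_j)\rceil$, $\epsilon_j=\sqrt{2\rho_0/T}$ and $\kappa=\sqrt{2H/T}$. Let $A_1$ be uniform on $V$.
> 2. For $t=1,\dots,T$, sample $g_t\in\mathcal G_j$ with $\Pr[g_t=g]\propto\exp\big(n\epsilon_j(g(D_r)-g(A_t))/4\big)$. Set $A_{t+1}(\mathbf v)\propto A_t(\mathbf v)e^{\kappa g_t(\mathbf v)}$.
> 3. Set $\bar A_j=\frac1T\sum_{t\le T}A_t$.
>
> **Generate.** Output a dataset $D_s\in V^n$ minimizing $\sum_jb_j\|D_s-\bar A_j\|_{\mathcal G_j}$.

**Lemma 3.4.** $\mathsf{Gen}_J$ is $(\epsilon,\delta)$-DP.

**Lemma 3.5.** For every $D_r$ and $j$, we have $\mathbb E\|D_r-\bar A_j\|_{\mathcal G_j}\le6\sqrt{h_j/n}\,(H/\rho_0)^{1/4}$.

The three lemmas give the following trade-off between privacy and risk. The proofs are in Appendix A.4.

**Corollary 3.6.** $\mathsf{Gen}_J$ accesses $D_r$ only through marginals of order at most $2^J+1$, and
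$$\mathbb E\,\Delta(D_r,D_s)=O\left(2^{-J/2}+J^{7/4}\sqrt{\ln(2m)}\cdot\frac{(m\ln l\,\ln(1/\delta))^{1/4}}{\sqrt{n\epsilon}}\right).$$
For $n\ge2$ and $J=\lceil\log_2n\rceil$, it follows that
$$\mathbb E\sup_{\varphi,W}\ \operatorname{exc}(\mathbf w_s,D_r)=\tilde O\left(\frac{KR\,m^{1/4}}{\sqrt{n\epsilon}}\right).$$
The supremum is over all $K$-Lipschitz losses and all compact $W$ in the $\ell_1$ ball of radius $R$.

Continuous features can first be rounded to a grid of mesh $1/n$. This changes $\Delta$ by at most $1/n$ and gives $l=2n+1$, so the same rate holds on $[-1,1]^m$.

## 4 Lower Bound on the Excess Empirical Risk

In this section features take values in $\{-1,1\}$, and $W=\{\mathbf w:\|\mathbf w\|_2\le1/\sqrt m\}$, so that $R=1$. We first show that each term of Theorem 3.1 is necessary.

**Theorem 4.1.** Let $\varphi(t)=(1/4-t)_+$. There is an absolute constant $c>0$ such that the following holds for all $d\ge2$, $\eta\in[0,1]$ and $m\ge1000d$. There exist $(d,\eta)$-close distributions $P_+$ and $P_-$, with rational probabilities, such that every $\mathbf w\in W$ satisfies
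$$\operatorname{exc}(\mathbf w,P_+)+\operatorname{exc}(\mathbf w,P_-)\ge c\,(1/d_*+\eta).$$

Both distributions are datasets of size $n$ whenever $n$ is a multiple of their common denominator. Taking $D_r=P_+$ and $D_s=P_-$ shows that Theorem 3.1 is tight. No other training rule does better, since the marginals of $P_-$ are $\eta$-accurate for both distributions. Rescaling gives the same conclusion for all $K$ and $\tau$. For $K=1$ and $R=4$, the loss is the usual hinge loss.

The construction mixes uniform distributions on Hamming slices. Each of $P_+$ and $P_-$ puts most of its mass on one slice, and that slice fixes the position of a sharp minimum of the risk. The two heavy slices are $\Omega(m/d_*)$ apart. Lighter slices hide this difference from the marginals. Their weights come from a divided difference, as in the dual polynomials of Špalek (2008) and Bun and Thaler (2013). The proof is in Appendix B.1.

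Next we consider the model in which Zhou et al. prove their lower bound. An algorithm $\mathsf{Syn}$ receives every cell probability of every marginal of order at most $d$ of a distribution $P$, each with arbitrary error at most $1/n$. It outputs $D_s$. The real data is an independent sample $D_r\sim P^n$.

**Corollary 4.2.** Let $n$ be sufficiently large, $2\le d\le\frac14\log_2n$, and $1000d\le m\le n$. The following bounds hold with probability $1-e^{-\Omega(n^{1/4})}$ over $D_r$.

- There is a deterministic $\mathsf{Syn}$ with $\operatorname{exc}(\mathbf w_s,D_r)=O(1/d)$ for every $P$, every admissible input, and every $1$-Lipschitz loss.
- For the loss in Theorem 4.1 and every randomized $\mathsf{Syn}$, there is a $P$ with $\mathbb E_{\mathsf{Syn}}\operatorname{exc}(\mathbf w_s,D_r)=\Omega(1/d)$, even when the input is exact.

Zhou et al. take $d=\Theta(\ln n/\ln\ln n)$ and $m$ a larger power of $\ln n$. The optimal excess risk there is therefore $\Theta(\ln\ln n/\ln n)$. The proof is in Appendix B.2.

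Our last result applies to all DP mechanisms, whether or not they use marginals. Let $\Delta_2\le\Delta$ denote the uniform error with $\mathbf w$ restricted to the Euclidean ball $W$.

**Theorem 4.3.** Let $m\ge200$, $0<\epsilon\le1$, $\delta\le1/(24n)$ and $\sqrt m\le n\epsilon\le2^{m/4}$. For every $(\epsilon,\delta)$-DP mechanism that outputs a synthetic dataset of any size, there is a $D_r\in V^n$ with
$$\mathbb E\,\Delta_2(D_r,D_s)=\Omega\left(\frac{m^{1/4}}{\sqrt{n\epsilon}\,\ln(n\epsilon)}\right).$$

For $\delta=n^{-2}$, this matches Corollary 3.6 up to logarithmic factors. The theorem concerns the uniform error. It does not bound the excess risk for a single convex loss known in advance, where direct private training can do better. The proof, in Appendix B.3, follows Bun et al. (2014) in combining reconstruction with fingerprinting. It uses parity queries for the reconstruction, as in Dwork and Yekhanin (2008).

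## 5 Conclusions and Future Work

For $m\ge1000d$, marginals of order $d$ and accuracy $\eta$ guarantee excess risk $\Theta(1/d_*+\eta)$ for linear models in the worst case. Under DP, combining statistics from marginals of many orders gives uniform error $\tilde O(m^{1/4}/\sqrt{n\epsilon})$, which is nearly optimal.

Three questions remain. (1) We have not shown that the logistic bound in Theorem 3.2 is tight. (2) Theorem 4.3 uses non-convex losses and uniform error, so a faster private rate may be possible if one asks only for small excess risk under convex losses. (3) Mechanism 1 takes exponential time, and we have not tested whether its queries help practical generators.

## References

- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 2006.
- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
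- A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.
- M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.
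- C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- Y. Han, K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
- M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- W. Kong, G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.
- R. McKenna, B. Mullins, D. Sheldon, G. Miklau. AIM: an adaptive and iterative mechanism for differentially private synthetic data. arXiv:2201.12677, 2022.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- C. Musco, C. Musco, L. Rosenblatt, A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. *COLT*, 2025.
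- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- L. Rosenblatt, R. T. Witter, C. Musco. Differentially private synthetic data from sliced Chebyshev moments. arXiv:2610.42081, 2026.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Y. Zhou, M. Liang, I. Brugere, D. Dervovic, A. Polychroniadou, M. Wu, D. Dachman-Soled. Bounding the excess risk for linear models trained on marginal-preserving, differentially-private, synthetic data. arXiv:2402.04375, 2024.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

Fix $\|\mathbf w\|_1\le1$ and let $t(\mathbf v)=y\langle\mathbf w,\mathbf x\rangle\in[-1,1]$. Write $\operatorname{gap}(g)=|g(D_r)-g(D_s)|$, and put $\zeta=\eta+2e^{-d/2}$. Since $\eta\le e^{1-\Lambda}$, $1\le\Lambda\le d$ and $e^{-d/2}\le1/d$, we have
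$$\zeta\le4e^{-\Lambda/2}\qquad\text{and}\qquad\zeta\le\eta+2/d_*.\tag{5}$$

**Lemma A.1.** For every real $\omega$, $\operatorname{gap}(e^{\mathrm i\omega t})\le\zeta\,e^{4\omega^2/d}$.

*Proof.* We use the Poisson estimator of an exponential (see Beskos et al., 2006). Let $N$ be Poisson with mean $\lambda=d/8$. Independently, draw $s_1,s_2,\ldots$ i.i.d. from $\pi_{\mathbf w}$. Define the random function
$$X(\mathbf v)=\prod_{k=1}^N\Big(1+\frac{\mathrm i\omega s_k(\mathbf v)}\lambda\Big).$$
By (4), $\mathbb EX(\mathbf v)=\mathbb E(1+\mathrm i\omega t(\mathbf v)/\lambda)^N=e^{\mathrm i\omega t(\mathbf v)}$.

Let $\beta=\sqrt{1+\omega^2/\lambda^2}$. Then $\|X\|_\infty\le\beta^N$, and $\mathbb E\beta^{2N}=e^{\lambda(\beta^2-1)}=e^{8\omega^2/d}$.

If $N\le d-1$, then $X$ depends on at most $d-1$ features and the label, so (2) gives $\operatorname{gap}(X)\le\eta\beta^N$. In every case $\operatorname{gap}(X)\le2\beta^N$. Also,
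$$\Pr[N\ge d]\le\lambda^d/d!\le(e/8)^d\le e^{-d}.$$
The Cauchy–Schwarz inequality now gives
$$\operatorname{gap}(e^{\mathrm i\omega t})\le\eta\,\mathbb E\beta^N+2\,\mathbb E\big[\beta^N\mathbf 1_{N\ge d}\big]\le(\eta+2e^{-d/2})\,e^{4\omega^2/d}.\qquad\square$$

Let $\varphi$ be $1$-Lipschitz. Define $f(u)=\varphi(u)$ on $[-1,1]$ and $f(u)=\varphi(2-u)$ on $[1,3]$, and extend $f$ with period $4$. Then $f$ is $1$-Lipschitz. Parseval's identity for $f'$ shows that the Fourier coefficients of $f$ satisfy $\sum_jj^2|c_j|^2\le1$. By Cauchy–Schwarz,
$$\sum_{j\ne0}|c_j|\le2,\qquad\sum_{|j|>\sqrt d}|c_j|\le2d^{-1/4}.$$

Take $B=\lfloor d_*/10\rfloor$, so that $\pi^2B^2/d\le\Lambda/8$. The constant term has gap zero. Applying Theorem 2.2 and Lemma A.1, and splitting the sum at $|j|=\sqrt d$, we get
$$\operatorname{gap}(\varphi\circ t)\le O(1/d_*)+\zeta\sum_{1\le|j|\le B}|c_j|e^{\pi^2j^2/d}\le O(1/d_*)+2e^{\pi^2}\zeta+2\zeta e^{\Lambda/8}d^{-1/4}.$$
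To bound the last term, use the AM–GM inequality, then (5), then $e^{-\Lambda/4}\le\Lambda^{-1/2}$:
$$2\zeta e^{\Lambda/8}d^{-1/4}\le\zeta+\frac{\zeta e^{\Lambda/4}}{\sqrt d}\le\zeta+\frac{4e^{-\Lambda/4}}{\sqrt d}\le\zeta+\frac4{d_*}.$$
By (5) again, $\operatorname{gap}(\varphi\circ t)=O(1/d_*+\eta)$, uniformly in $\varphi$ and $\mathbf w$. The bound on the excess risk follows from (3). $\square$

### A.2 Proof of Theorem 3.2

Write a model in $W$ as $R\mathbf w$ with $\|\mathbf w\|_1\le1$, and keep the notation of Appendix A.1. We start from the classical identity $\int_0^\infty\frac{\sin(\omega u)}{\sinh(\pi\omega)}\,d\omega=\frac12\tanh\frac u2$. Integrating it in $u$ gives
$$\ln(1+e^{-u})=\ln2-\frac u2+\int_0^\infty\frac{1-\cos(\omega u)}{\omega\sinh(\pi\omega)}\,d\omega.$$
Since $t^k=\mathbb E\prod_{i\le k}s_i$, inequality (2) gives $\operatorname{gap}(t^k)\le\eta$ for $k\le d-1$. Hence
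$$\operatorname{gap}(\varphi(Rt))\le\frac{R\eta}2+\int_0^\infty\frac{\operatorname{gap}(\cos(\omega Rt))}{\omega\sinh(\pi\omega)}\,d\omega.$$

*Low frequencies.* For $|a|\le1$, the Taylor series of the cosine gives
$$\operatorname{gap}(\cos(at))\le a^2\Big(\eta\sum_{k\ge2}\frac1{k!}+2\sum_{k\ge d}\frac1{k!}\Big)\le a^2\Big(\eta+\frac4{d!}\Big)\le3a^2\zeta.$$
Since $\sinh(\pi\omega)\ge\pi\omega$, the range $\omega\le1/R$ contributes at most $R\zeta$.

*High frequencies.* We have $e^{-2\omega}\sinh(\pi\omega)\ge\sinh((\pi-2)\omega)\ge\omega$, and $\int_{1/R}^\infty\omega^{-2}d\omega=R$. By Lemma A.1, the range $\omega>1/R$ contributes at most
$$R\,\sup_{\omega\ge0}\ e^{-2\omega}\min\{2,\ \zeta e^{4R^2\omega^2/d}\}.$$
Let $\omega_0=d_*/(3R)$. For $\omega\ge\omega_0$, the expression in the supremum is at most $2e^{-2\omega_0}$. On $[0,\omega_0]$, the convex function $\zeta e^{4R^2\omega^2/d-2\omega}$ is largest at an endpoint. By (5), it is at most $\max\{\zeta,4e^{-2\omega_0}\}$ there.

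Both $e^{-d/2}$ and $e^{-2\omega_0}$ are at most $e^{-d_*/(2R)}$. So the real and synthetic risks differ by $O(R(\eta+e^{-d_*/(2R)}))$ throughout $W$, and the excess risk is at most twice this.

Finally, let $R=1$. If $\Lambda\le d/4$, then $e^{-d_*/2}\le e^{-\Lambda}\le\eta$. Otherwise $e^{-d_*/2}\le e^{-d/4}$. $\square$

### A.3 Proof of Lemma 3.3

Fix $\|\mathbf w\|_1\le1$ and a $1$-Lipschitz $\varphi$. After subtracting a constant, we may assume $\varphi(0)=0$.

For each $j$ there is an $f_j\in\mathcal F_j$ with $|f_j-\varphi|\le2^{1-j}$ on $[-1,1]$. To construct it, move outward from $0$. On each dyadic interval, let $f_j$ decrease in the direction of travel if $f_j\ge\varphi$ at the start of the interval, and increase otherwise. The error $f_j-\varphi$ then moves monotonically, against its initial sign, by at most $2^{1-j}$. It therefore stays in $[-2^{1-j},2^{1-j}]$.

Draw $s_1,\dots,s_{2^J}$ independently from $\pi_{\mathbf w}$. Define
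$$Y_0=f_0(\bar s_0),\qquad Y_j=f_j(\bar s_j)-f_{j-1}(\bar s_{j-1})\quad(j\ge1),\qquad g_j=\operatorname{clip}(Y_j/b_j).$$
Each $g_j$ is a random element of $\mathcal G_j$.

Fix a record $\mathbf v$. The $Y_j$ sum to $f_J(\bar s_J)$. By (4), $\bar s_J(\mathbf v)$ has mean $y\langle\mathbf w,\mathbf x\rangle$ and variance at most $2^{-J}$. Therefore
$$\Big|\varphi(y\langle\mathbf w,\mathbf x\rangle)-\sum_j\mathbb EY_j(\mathbf v)\Big|\le2^{-J/2}+2^{1-J}\le3\cdot2^{-J/2}.$$

Next we bound the effect of clipping. Level $0$ is never clipped. For $j\ge1$,
$$|Y_j|\le|\bar s_j-\bar s_{j-1}|+6\cdot2^{-j}.$$
At $\mathbf v$, the difference $\bar s_j-\bar s_{j-1}$ has mean zero and is a sum of $2^j$ independent terms in $[-2^{-j},2^{-j}]$. By Hoeffding's inequality, its absolute value exceeds $2\sqrt{J/2^j}$ with probability at most $2e^{-2J}$. Outside that event, $|Y_j(\mathbf v)|\le b_j$. Since $|Y_j|\le2$ always, clipping changes the sum of expectations by at most $4Je^{-2J}\le2^{-J/2}$.

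Thus, for every $\mathbf v$,
$$\Big|\varphi(y\langle\mathbf w,\mathbf x\rangle)-\sum_jb_j\,\mathbb Eg_j(\mathbf v)\Big|\le4\cdot2^{-J/2}.$$
Average this over $D$ and over $D'$, and subtract. The lemma follows because $|g_j(D)-g_j(D')|\le\|D-D'\|_{\mathcal G_j}$ for every realization of $g_j$. $\square$

### A.4 Proofs of Lemmas 3.4 and 3.5 and Corollary 3.6

*Proof of Lemma 3.4.* The data is used only to sample the queries $g_t$. Given the earlier samples, each score $g(D_r)-g(A_t)$ has sensitivity at most $2/n$. By Theorem 2.4, each sample at level $j$ is $(\epsilon_j,0)$-DP. Each level contributes $T\epsilon_j^2/2=\rho_0$. So Theorem 2.5 applies with $\rho=\epsilon^2/(9\ln(1/\delta))$, and
$$\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon/9+2\epsilon/3\le\epsilon.$$
The remaining steps are post-processing. $\square$

*Proof of Lemma 3.5.* Since $\ln|V|\le H$, Hoeffding's lemma gives
$$\kappa\sum_tg_t(D_r)-H\le\ln\Big(\frac1{|V|}\sum_{\mathbf v}e^{\kappa\sum_tg_t(\mathbf v)}\Big)=\sum_t\ln\mathbb E_{A_t}e^{\kappa g_t}\le\kappa\sum_tg_t(A_t)+\frac{T\kappa^2}2.$$
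Hence $\frac1T\sum_t(g_t(D_r)-g_t(A_t))\le\sqrt{2H/T}$.

If $g$ is sampled with probability proportional to $e^{\beta u(g)}$, then $\beta\,\mathbb Eu(g)$ plus the entropy of $g$ equals $\ln\sum_ge^{\beta u(g)}$. This is at least $\beta\max u$. Since $\mathcal G_j$ is closed under negation, conditioning on the earlier rounds gives
$$\mathbb E[g_t(D_r)-g_t(A_t)]\ge\|D_r-A_t\|_{\mathcal G_j}-\frac{4h_j}{n\epsilon_j}.$$
Convexity of $\|\cdot\|_{\mathcal G_j}$ now yields
$$\mathbb E\|D_r-\bar A_j\|_{\mathcal G_j}\le\frac a{\sqrt T}+b\sqrt T,\qquad a=\sqrt{2H}\ge1,\quad b=\frac{4h_j}{n\sqrt{2\rho_0}}.$$
The mechanism uses $T=\lceil a/b\rceil$. If $a\ge b$, the right side is at most $3\sqrt{ab}$. If $a<b$, the left side is at most $2\le3\sqrt{ab}$. Finally, $3\sqrt{ab}=6\sqrt{h_j/n}\,(H/\rho_0)^{1/4}$. $\square$

*Proof of Corollary 3.6.* The real dataset is a candidate in the final minimization. By the triangle inequality,
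$$\sum_jb_j\|D_r-D_s\|_{\mathcal G_j}\le2\sum_jb_j\|D_r-\bar A_j\|_{\mathcal G_j}.$$
Since $b_j\sqrt{h_j}=8\sqrt{J\ln(16m+8)}$, Lemmas 3.3 and 3.5 give
$$\mathbb E\,\Delta(D_r,D_s)\le8\cdot2^{-J/2}+96(J+1)\sqrt{\frac{J\ln(16m+8)}n}\,\Big(\frac H{\rho_0}\Big)^{1/4}.$$
Substituting $H$ and $\rho_0$ proves the first bound. The second follows from (3). $\square$

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

We construct one pair of distributions with gap $\Omega(\eta)$ and another with gap $\Omega(1/d_*)$. The pair with the larger gap proves the theorem.

Let $U_h$ be the following distribution on records. Draw $\mathbf z\in\{-1,1\}^m$ uniformly among vectors with exactly $h$ entries equal to $1$. Draw an independent uniform label $y$, and set $\mathbf x=y\mathbf z$. Then $y\langle\mathbf w,\mathbf x\rangle=\langle\mathbf w,\mathbf z\rangle$. For a model $\mathbf w$, write $s=\sum_jw_j$. Note that $s\mathbf 1/m\in W$ whenever $|s|\le1$.

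**The first pair.** Suppose $\eta>0$, and choose a rational $\eta'\in[\eta/2,\eta]$. Let
$$P_\pm=(\tfrac12\pm\tfrac{\eta'}4)\,U_m+(\tfrac12\mp\tfrac{\eta'}4)\,U_0.$$
These distributions have $\ell_1$ distance $\eta'$, so they are $(d,\eta)$-close. For every $\mathbf w$, their risks sum to $\varphi(s)+\varphi(-s)\ge1/2$. The model $\pm\mathbf 1/(4m)$ has risk $1/4-\eta'/8$ under $P_\pm$. So the two excess risks sum to at least $\eta'/4\ge\eta/8$.

**The second pair.** Set
$$r=\lceil\Lambda\rceil,\qquad a=\Big\lfloor\frac m{960\sqrt{rd}}\Big\rfloor,\qquad b=10a,\qquad\varrho=6rb,\qquad h_0=\lfloor3m/4\rfloor.$$
We have $r\le\min\{d,2\Lambda\}$ and $m\ge1000d$. Therefore
$$a\ge1,\qquad\frac am=\Omega(1/d_*),\qquad\varrho\le\frac m{16}\sqrt{r/d}\le\frac m{16}.\tag{6}$$
Define the polynomials
$$\Pi(\xi)=\prod_{j=1}^r\big(\xi^2-(2j-1)^2b^2\big),\qquad\Psi(\xi)=(\xi^2-a^2)\,\Pi(\xi).$$
The $2r+2$ roots of $\Psi$ are distinct integers of absolute value at most $\varrho/3\le m/48$. Give each root $u$ the rational weight $\alpha(u)=\Psi'(a)/\Psi'(u)$. Since $\Psi$ is even, $\alpha$ is odd, and $\alpha(\pm a)=\pm1$.

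**Claim B.1.** $\sum_{j=1}^r|\alpha((2j-1)b)|\le1/4$.

*Proof.* Let $u=(2j-1)b$. The roots of $\Pi$ are equally spaced with gap $2b$, so
$$|\Pi'(u)|=(2b)^{2r-1}(r-j)!\,(r+j-1)!\ge(2b)^{2r-1}(r-1)!\,r!.$$
On the other hand,
$$|\Pi(a)|\le|\Pi(0)|=b^{2r}(2r-1)\prod_{i=1}^{r-1}(4i^2-1)\le b^{2r}\,2^{2r-1}(r-1)!\,r!.$$
Hence
$$|\alpha(u)|=\frac{2a\,|\Pi(a)|}{(u^2-a^2)\,|\Pi'(u)|}\le\frac{2ab}{u^2-a^2}\le\frac{20}{99(2j-1)^2}.$$
The sum over $j$ is at most $\frac{20}{99}\cdot\frac{\pi^2}8<\frac14$. $\square$

Because $\alpha$ is odd, its positive and negative parts have the same total mass $Z$. By Claim B.1, $1\le Z\le5/4$. So $\mu_\pm=(\pm\alpha)_+/Z$ are probability distributions on the roots, and $\mu_\pm(\pm a)\ge4/5$. Define
$$P_\pm=\frac45\sum_u\mu_\pm(u)\,U_{h_0+u}+\frac15\,U_0.$$

**Claim B.2.** $P_+$ and $P_-$ are $(d,\eta)$-close.

*Proof.* Let $g$ depend on at most $d$ attributes, with $|g|\le1$. Substituting $\mathbf x=y\mathbf z$ and averaging over $y$ gives a function of some $d$ coordinates of $\mathbf z$, still bounded by $1$. Let $\gamma_k$ be its average over the patterns with $k$ ones. Write $(\cdot)_k$ for the falling factorial. Then $g(U_{h_0+u})=p(u)$, where
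$$p(\xi)=\sum_{k=0}^d\gamma_k\binom dk\frac{(h_0+\xi)_k\,(m-h_0-\xi)_{d-k}}{(m)_d}.$$
Thus $g(P_+)-g(P_-)=\frac4{5Z}I$, where the residue theorem gives
$$I=\sum_u\alpha(u)p(u)=\frac{\Psi'(a)}{2\pi\mathrm i}\oint_{|\xi|=\varrho}\frac{p(\xi)}{\Psi(\xi)}\,d\xi.$$
It suffices to show $|I|\le\eta$.

If $\Lambda=d$, then $\deg p\le\deg\Psi-2$. Letting the radius of the contour tend to infinity shows that $I=0$.

Otherwise $\Lambda=\ln(e/\eta)$. Let $|\xi|=\varrho$. By (6), every linear factor in the numerators of $p(\xi)$ has real part at least $m/4-m/16-d\ge m/8$. Its imaginary part is at most $\varrho$ in absolute value. Its modulus is therefore at most its real part times $\exp(32\varrho^2/m^2)$. Apply Vandermonde's identity $\sum_k\binom dk(A)_k(m-A)_{d-k}=(m)_d$ with $A=h_0+\operatorname{Re}\xi$. Together with (6), this gives
$$|p(\xi)|\le\exp(32d\varrho^2/m^2)\le e^{r/8}.$$
All roots of $\Psi$ have modulus at most $\varrho/3$. So $|\Psi(\xi)|\ge(8\varrho^2/9)^{r+1}$ and $|\Psi'(a)|\le2a(\varrho^2/9)^r$. Consequently,
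$$|I|\le\frac{9a}{4\varrho}\,8^{-r}e^{r/8}\le e^{-r}\le\eta.\qquad\square$$

**Claim B.3.** Every $\mathbf w\in W$ satisfies $\operatorname{exc}(\mathbf w,P_+)+\operatorname{exc}(\mathbf w,P_-)\ge a/(5m)$.

*Proof.* Put $T_u=2(h_0+u)/m-1$. For every root $u$, we have $T_u\in[0.45,0.55]$. Both risks are convex in $\mathbf w$ and invariant under permutations of its coordinates. Averaging over permutations gives
$$L(\mathbf w,P_\pm)\ge L(s\mathbf 1/m,P_\pm)=F_\pm(s):=\frac45\sum_u\mu_\pm(u)\Big(\frac14-sT_u\Big)_++\frac15\Big(\frac14+s\Big)_+.$$

Let $s_\pm=1/(4T_{\pm a})\in(0,1)$. To the left of $s_\pm$, the term $u=\pm a$ is active. The slope of $F_\pm$ there is at most
$$-\tfrac45\cdot\tfrac45\cdot0.45+\tfrac15<-0.08.$$
To the right of $s_\pm$, that term vanishes. The slope there is at least
$$-\tfrac45\cdot\tfrac15\cdot0.55+\tfrac15>0.08.$$
Since $s_\pm\mathbf 1/m\in W$, it follows that
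$$\operatorname{exc}(\mathbf w,P_\pm)\ge F_\pm(s)-F_\pm(s_\pm)\ge0.08\,|s-s_\pm|.$$
Finally,
$$s_--s_+=\frac{4a/m}{4T_aT_{-a}}\ge\frac{3a}m.$$
So the two excess risks sum to at least $0.24\,a/m$. $\square$

By (6) and Claims B.2 and B.3, the second pair is $(d,\eta)$-close and has gap $\Omega(1/d_*)$. This proves the theorem. $\square$

### B.2 Proof of Corollary 4.2

*Upper bound.* Let $\mathsf{Syn}$ output a dataset of size $n$ whose cell frequencies are closest to its input in the maximum norm. There are at most $(2m+3)^d=e^{O(\ln^2n)}$ cells. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(n^{1/4})}$ every cell frequency of $D_r$ is within $n^{-3/8}$ of its probability under $P$.

Since $D_r$ is a candidate output, the frequencies of $D_r$ and $D_s$ then differ by at most $2(n^{-3/8}+1/n)\le4n^{-3/8}$. Each marginal has at most $2^d\le n^{1/4}$ cells, so the two datasets are $(d,4n^{-1/8})$-close. For this $\eta$, we have $d_*=\Omega(d)$ and $\eta=O(1/d)$. Theorem 3.1 gives the bound.

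*Lower bound.* Take $P_\pm$ from Theorem 4.1 with $\eta=0$, and give $\mathsf{Syn}$ their common marginals. The law of $\mathbf w_s$ is the same for both distributions. So for one of them, call it $P$, we have $\mathbb E\operatorname{exc}(\mathbf w_s,P)\ge c/(2d)$.

Let $\mathbf w^*$ minimize $L(\cdot,P)$ over $W$, and define
$$g(\mathbf v)=\mathbb E_{\mathbf w_s}\varphi(y\langle\mathbf w_s,\mathbf x\rangle)-\varphi(y\langle\mathbf w^*,\mathbf x\rangle).$$
This function does not depend on $D_r$. It satisfies $|g|\le2$ and $g(P)\ge c/(2d)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n/d^2)}$,
$$\mathbb E_{\mathsf{Syn}}\operatorname{exc}(\mathbf w_s,D_r)\ge g(D_r)\ge c/(4d).\qquad\square$$

### B.3 Proof of Theorem 4.3

Let $m'=\lceil m/2\rceil\ge100$. Let $N=2^k$ be the smallest power of two with $N\ge5n\epsilon/\sqrt{m'}$. The hypotheses give
$$5\le N\le10n\epsilon/\sqrt{m'}\le n\epsilon,\qquad k\le\log_2(n\epsilon)\le m/4.$$
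Put $r=\lfloor(m-m')/k\rfloor\ge m/(8k)$.

Assign each of the $n$ rows a fixed tag $\mathbf a\in\{-1,1\}^k$, as evenly as possible. Every tag is then used at least $n/(2N)$ times. Let $\mathcal C$ be the family of datasets in which every label is $1$ and the features of row $i$ consist of:

- $r$ copies of each bit of its tag;
- an arbitrary payload $\mathbf u_i\in\{-1,1\}^{m'}$;
- ones in all remaining positions.

For $D,D'\in\mathcal C$, let $\bar{\mathbf u}_{\mathbf a}$ and $\bar{\mathbf u}'_{\mathbf a}$ be their mean payloads among rows with tag $\mathbf a$. Define
$$\operatorname{err}(D,D')=\frac1{Nm'}\sum_{\mathbf a}\|\bar{\mathbf u}_{\mathbf a}-\bar{\mathbf u}'_{\mathbf a}\|_1.$$

**Claim B.4.** For $D,D'\in\mathcal C$, we have $\Delta_2(D,D')\ge\operatorname{err}(D,D')/(16k\sqrt N)$.

*Proof.* Fix $S\subseteq\{1,\dots,k\}$ and a unit vector $\boldsymbol\theta\in\mathbb R^{m'}$. Let $\mathbf w$ equal $1/m$ on all copies of the tag bits in $S$, equal $r\boldsymbol\theta/(m\sqrt{m'})$ on the payload, and vanish elsewhere. Since $kr\le m/2\le m'$,
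$$\|\mathbf w\|_2^2\le\frac{kr+r^2/m'}{m^2}\le\frac1m.$$

Let $\psi$ be the triangle wave with $\psi(2j+\xi)=(-1)^j\xi$ for integers $j$ and $|\xi|\le1$. The loss $\varphi(t)=\frac rm\psi(mt/r-|S|)$ is $1$-Lipschitz. On a row with tag $\mathbf a$ and payload $\mathbf u$,
$$\varphi(\langle\mathbf w,\mathbf x\rangle)=\frac r{m\sqrt{m'}}\,\chi_S(\mathbf a)\,\langle\boldsymbol\theta,\mathbf u\rangle,\qquad\chi_S(\mathbf a)=\prod_{j\in S}a_j.$$

Let $n_{\mathbf a}$ be the number of rows with tag $\mathbf a$, and put
$$\mathbf e_S=\sum_{\mathbf a}\chi_S(\mathbf a)\frac{n_{\mathbf a}}n(\bar{\mathbf u}_{\mathbf a}-\bar{\mathbf u}'_{\mathbf a}).$$
Optimizing over $\boldsymbol\theta$ gives $\Delta_2(D,D')\ge\|\mathbf e_S\|_2/(8k\sqrt{m'})$ for every $S$. By orthogonality of the characters and Cauchy–Schwarz,
$$\frac1N\sum_S\|\mathbf e_S\|_2^2=\sum_{\mathbf a}\frac{n_{\mathbf a}^2}{n^2}\|\bar{\mathbf u}_{\mathbf a}-\bar{\mathbf u}'_{\mathbf a}\|_2^2\ge\frac{m'}{4N}\operatorname{err}(D,D')^2.$$
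Choosing the $S$ with the largest $\|\mathbf e_S\|_2$ proves the claim. $\square$

We now choose $D_r\in\mathcal C$ at random. Draw independent uniform vectors $\mathbf p_{\mathbf a}\in[-1,1]^{m'}$. Then draw all payload bits independently, so that rows with tag $\mathbf a$ have mean payload $\mathbf p_{\mathbf a}$.

**Claim B.5.** If $D'\in\mathcal C$ is the output of an $(\epsilon,\delta)$-DP mechanism on $D_r$, then $\mathbb E\operatorname{err}(D_r,D')\ge1/8$.

*Proof.* This is the fingerprinting argument (see Bun et al., 2017). For a row $i$ with tag $\mathbf a$, define $Z_i=\langle\bar{\mathbf u}'_{\mathbf a},\mathbf u_i-\mathbf p_{\mathbf a}\rangle$.

Fix a tag and a payload coordinate. Let $p$, $u_i$, $\bar u$ and $f$ be the corresponding entries of $\mathbf p_{\mathbf a}$, $\mathbf u_i$, $\bar{\mathbf u}_{\mathbf a}$ and $\bar{\mathbf u}'_{\mathbf a}$. Let $G(p)=\mathbb E[f\mid p]$. Differentiating the likelihood $\prod_i(1+pu_i)/2$ of the rows with this tag gives
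$$\mathbb E\Big[f\sum_i(u_i-p)\,\Big|\,p\Big]=(1-p^2)G'(p).$$
Integrate by parts, and use $\mathbb E[p\bar u]=1/3$:
$$\mathbb E\Big[f\sum_i(u_i-p)\Big]=2\,\mathbb E[pf]\ge\frac23-2\,\mathbb E|f-\bar u|.$$
Summing over tags and coordinates yields
$$\sum_{i=1}^n\mathbb EZ_i\ge Nm'\Big(\frac23-2\,\mathbb E\operatorname{err}(D_r,D')\Big).\tag{7}$$

Define $\tilde Z_i$ like $Z_i$, except that the mechanism is run with the payload of row $i$ independently resampled. Given the vectors $\mathbf p_{\mathbf a}$, that output is independent of $\mathbf u_i$. So $\tilde Z_i$ has mean zero and variance at most $m'$. Hence $\mathbb E(\tilde Z_i)_+=\mathbb E(-\tilde Z_i)_+\le\sqrt{m'}/2$.

Both $Z_i$ and $\tilde Z_i$ are bounded by $2m'$ in absolute value. Integrating the DP inequality over their tails gives
$$\mathbb E(Z_i)_+\le e^\epsilon\,\mathbb E(\tilde Z_i)_++2m'\delta,\qquad\mathbb E(-Z_i)_+\ge e^{-\epsilon}\,\mathbb E(-\tilde Z_i)_+-2m'\delta.$$
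Thus $\mathbb EZ_i\le\sinh(\epsilon)\sqrt{m'}+4m'\delta$. Using $\sinh\epsilon\le1.2\epsilon$, $\delta\le1/(24n)$ and the choice of $N$, we obtain
$$\sum_{i=1}^n\mathbb EZ_i\le1.2\,n\epsilon\sqrt{m'}+m'/6\le0.28\,Nm'.$$
Comparing with (7) proves the claim. $\square$

Given the synthetic dataset $D_s$, let $D'$ be an element of $\mathcal C$ closest to it in $\Delta_2$. This is post-processing, so Claim B.5 applies to $D'$. The triangle inequality gives $\Delta_2(D_r,D')\le2\Delta_2(D_r,D_s)$. By Claims B.4 and B.5,
$$\mathbb E\,\Delta_2(D_r,D_s)\ge\frac1{256\,k\sqrt N}=\Omega\left(\frac{m^{1/4}}{\sqrt{n\epsilon}\,\ln(n\epsilon)}\right).$$
This holds on average over the random $D_r$, so it holds for some fixed $D_r\in\mathcal C$. $\square$
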